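# IS THE DANTZIG–WETS RECURSION WELL-DEFINED WHEN VERSIONS ARE CHOSEN CONSISTENTLY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsen showed that the optimal value of a multistage stochastic program can depend on the versions of the conditional expectations in its recursion. Suppose that one version is fixed for each random variable, so that linearity, positivity, and the rule for taking out known factors hold at every point. Assume that costs are nonnegative and Borel and that the recursion stays measurable along Borel decision rules. Whether the value is then well-defined is independent of ZFC, even for one three-stage problem with bounded continuous costs. If versions need only be chosen locally, well-definedness for all problems is equivalent to the statement that every real function has a continuous restriction to a set of positive outer measure. For local, order-preserving choices, the least and greatest values are determined under the continuum hypothesis. In ZFC, all such choices give the same value if the costs are convex, or if they are lower-semicontinuous and Olsen's boundedness condition holds.

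**1. Consistent choices of versions.** A multistage stochastic program is specified by a backward recursion in which minimizations alternate with conditional expectations. The setting here is that of Olsen [12]. Let $X_0,\dots,X_K$ ($1\le K<\infty$) be random vectors, with $X_k$ in $R^{s_k}$. Points of $\Omega_k=R^{s_0+\dots+s_k}$ are called *histories*. On $\Omega_k$, the terms "measurable," "null," and "a.e." refer to the completed distribution of $(X_0,\dots,X_k)$. Let $M_k$ be the set of measurable functions $g:\Omega_k\to[0,+\infty]$, and write $g_x=g(x,\cdot)$ for $x\in\Omega_{k-1}$.

The stage $k$ decision is $u_k\in R^{n_k}$, and $N_k=n_0+\dots+n_k$. For $u=(u_0,\dots,u_k)$ and $x\in\Omega_k$, let

$$
f_k(u;x)=\begin{cases}c_k(u;x),&\sum_{j\le k}A_{kj}u_j=b_k(x),\ u_k\ge0,\\+\infty,&\text{otherwise,}\end{cases}
$$

where the $A_{kj}$ are fixed matrices. *Throughout, $b_k$ and $c_k$ are Borel and $0\le c_k\le+\infty$.*

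Given operators $T_k$ taking functions on $\Omega_k$ to functions on $\Omega_{k-1}$, put $\bar p^T_{K+1}=0$ and

$$
\begin{aligned}
p^T_k(z;x)&=\inf_{w\in R^{n_k}}\{f_k(z,w;x)+\bar p^T_{k+1}(z,w;x)\},\\
\bar p^T_k(z;\cdot)&=T_k\big(p^T_k(z;\cdot)\big).
\end{aligned}\tag{1}
$$

Here $z\in R^{N_{k-1}}$ lists the past decisions and is absent when $k=0$. The optimal value is $v^T=E\,p_0^T(X_0)$.

Dantzig [4] and Wets [19] take the second line of (1) to be a conditional expectation, with the version unspecified. Olsen [12, Example 2.3] shows that this can leave the value ill-defined. He integrates instead against a Borel regular conditional distribution $\mu_k(\cdot\mid x)$ of $X_k$, and proves that the choice of $\mu_k$ is immaterial.

Olsen's example uses the freedom of choice in an extreme way. It assigns different versions, with negative values, to one and the same random variable, the constant $0$. One may ask whether consistency in the choice would already remove the ambiguity.

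DEFINITION 1.1. A *system of versions* consists of maps $T_k:M_k\to M_{k-1}$, $1\le k\le K$, such that $T_kg$ is a version of the conditional expectation of $g$ given $X_0,\dots,X_{k-1}$. The system is

- *local* if $g_x=g'_x$ implies $T_kg(x)=T_kg'(x)$;
- *monotone* if $g\le g'$ implies $T_kg\le T_kg'$;
- *linear* if $T_k1=1$ and $T_k(ag+a'g')=aT_kg+a'T_kg'$ for constants $a,a'\ge0$.

These relations are meant at every point, and $0\cdot\infty=0$.

A linear system is monotone. It is local exactly when known factors can be taken out: $T_k(ag)=aT_kg$ for finite $a\in M_{k-1}$. On bounded functions, a linear local system is a finitely additive disintegration of the kind studied by Dubins [6].

Olsen's recursion comes from such a system. Extend each $\mu_k(\cdot\mid x)$ to a finitely additive probability on all subsets of $R^{s_k}$, and let

$$
E_kg(x)=\sup_n\int\min(g_x,n)\,d\mu_k(\cdot\mid x).
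$$

This is the ordinary integral whenever the latter exists. For this system the superscript is dropped. By Proposition A.1 (Appendix), $p_k$ and $\bar p_k$ are lower semianalytic, so $v$ is defined and is Olsen's value.

For other systems, measurability is a condition. A *rule* for stage $k$ is a Borel map $\zeta:\Omega_{k-1}\to R^{N_{k-1}}$, also regarded as a function on $\Omega_k$. Stage $0$ has only the empty rule. Write $p_k^T[\zeta](x)=p_k^T(\zeta(x);x)$.

DEFINITION 1.2. $T$ is *admissible* for the problem if, for $j=K,\dots,0$ in turn, $p_j^T[\zeta]$ is measurable for every rule $\zeta$. It is *admissible above $k$* if this holds for $j>k$.

Constant rules ensure that (1) can be carried out. If $K=2$ and $X_0$ is constant, as in Olsen's example, admissibility asks nothing more.

The standard theory of conditional expectations of integrands [2], [7], [14] obtains uniqueness by requiring joint measurability in the decision and the history. Another approach replaces the infima in (1) by essential infima [5]. Here the infima are pointwise, and neither joint measurability nor countable additivity is assumed. The closest set-theoretic work concerns functions that are measurable along every measurable graph. Grande and Lipiński [8] constructed a nonmeasurable one under the continuum hypothesis (CH). Rosłanowski and Shelah [16] showed that consistently there is none, and a second theorem of their paper is used below.

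Section 2 settles the question for local systems. Section 3 shows that for linear local systems it is undecidable in ZFC. Section 4 finds, under CH, the extreme values over local monotone systems. Section 5 gives conditions under which no additional axiom is needed.

**2. Uniqueness of the value for local systems.** Locality allows a rule to be substituted into a conditional expectation. Suppose $T$ is local and admissible above $k<K$, and let $\eta$ be a rule for stage $k+1$. The functions $p^T_{k+1}(\eta(x);\cdot)$ and $p^T_{k+1}[\eta]$ have the same section at $x$. Hence

$$
\bar p^T_{k+1}(\eta(x);x)=T_{k+1}\big(p^T_{k+1}[\eta]\big)(x)=E_{k+1}\big(p^T_{k+1}[\eta]\big)(x)\quad\text{for a.e. }x.\tag{2}
$$

PROPOSITION 2.1. *If $T$ is local and admissible above $k$, then $p_k^T[\zeta]\le p_k[\zeta]$ a.e. for every rule $\zeta$.*

*Proof.* Equality holds for $k=K$. Assume the assertion for $k+1$, and let $\varepsilon>0$. By Proposition A.1 there is a Borel $w$ such that $\eta=(\zeta,w)$ satisfies

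$$
f_k(\eta(x);x)+\bar p_{k+1}(\eta(x);x)\le p_k[\zeta](x)+\varepsilon\quad\text{a.e.}
$$

By (2) and the induction hypothesis, this remains true with $\bar p^T_{k+1}$ in place of $\bar p_{k+1}$. Thus $p^T_k[\zeta]\le p_k[\zeta]+\varepsilon$ a.e. Let $\varepsilon\to0$ along a sequence. $\square$

The reverse inequality depends on the following statement.

> (W) For every function $h:R\to R$ there is a set $S$ of positive outer Lebesgue measure such that $h|_S$ is continuous.

Statement (W) is false under CH [17], but consistent with ZFC (Proposition A.2).

THEOREM 2.2. *The following are equivalent.*

(a) *Statement* (W) *holds.*

(b) *For every problem and every admissible local system $T$, one has $v^T=v$.*

*If* (W) *fails, then* (b) *fails for a three-stage linear program.*

*Proof.* A continuous function on a subset of $R$ extends to a Borel function on $R$. Conversely, by Lusin's theorem, almost all of $R$ is covered by countably many sets on which a given Borel function is continuous. So (W) says that every function agrees with some Borel function on a nonnull set.

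Assume (a). By Proposition A.4(a), every function $h:B\to R^n$ on a nonnull Borel set $B\subset\Omega_k$ then agrees with a Borel function on a nonnull set. (If $B$ contains an atom, this is trivial.)

The claim is that $p^T_k[\zeta]=p_k[\zeta]$ a.e. for all $k$ and $\zeta$. It is true for $k=K$. Suppose it holds for $k+1$ and fails for $k$ and $\zeta$. By admissibility and Proposition 2.1, $p^T_k[\zeta]<p_k[\zeta]$ on a nonnull Borel set $B$. For each $x\in B$, choose $h(x)$ with

$$
f_k(\zeta(x),h(x);x)+\bar p^T_{k+1}(\zeta(x),h(x);x)<p_k[\zeta](x).\tag{3}
$$

Take a Borel $w$ that agrees with $h$ on a nonnull subset of $B$, and put $\eta=(\zeta,w)$. By (2) and the induction hypothesis, for a.e. $x$,

$$
f_k(\eta(x);x)+\bar p^T_{k+1}(\eta(x);x)=f_k(\eta(x);x)+\bar p_{k+1}(\eta(x);x)\ge p_k[\zeta](x).
$$

This contradicts (3), and (b) follows.

Now assume that (W) fails. By Proposition A.4(a), some $h:[0,1]\to[0,1]$ agrees with each Borel function only on a null set. Take $K=2$ and $X_0=0$, let $X_1,X_2$ be independent and uniform on $[0,1]$, and let

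$$
c_0=c_1=0,\qquad u_0=0,\quad 0\le u_1\le1,\quad u_2\ge0.\tag{4}
$$

The upper bound is imposed through a slack variable. In examples of this form, $x_0$ and $u_0$ are suppressed, $\mu_2(\cdot\mid x)$ is uniform for all $x$, $T_1=E_1$, and $T_2g(x)=E_2g(x)$ for $x\notin[0,1]$.

Let $c_2=1+|u_1x_2|$, which is $1+u_1x_2$ on the relevant range. Then $\bar p_2(u_1;x)=1+u_1/2$ for $u_1\in[0,1]$, so $v=1$. For $x\in[0,1]$ define

$$
T_2g(x)=\begin{cases}0,&E_2g(x)=1+h(x)/2,\\E_2g(x),&\text{otherwise.}\end{cases}
$$

Since $E_2g$ equals a Borel function a.e., the first case occurs only on a null set. Thus $T$ is a local system of versions. The decision $u_1=h(x)$ gives $p_1^T(x)=0$ for every $x\in[0,1]$. Hence $T$ is admissible and $v^T=0$. $\square$

**3. Nonuniqueness for linear local systems.** The system just constructed is neither linear nor monotone. Under CH these properties do not help: the versions can be limits of ordinary Riemann sums.

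Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. Consider (4) with the bounded continuous cost

$$
c_2=\min\big\{1,\ 100\,r^2\big(\langle r\rangle+\langle r(u_1-x_2)\rangle\big)\big\},\qquad r=1+u_2.\tag{5}
$$

THEOREM 3.1. *Problem* (4), (5) *has $v>1/2$. Under CH, every number in $[0,v]$ equals $v^T$ for some admissible linear local system $T$.*

*Proof.* Let $u_1,x_2\in[0,1]$. Suppose $c_2<1$ for some $r\ge1$, and let $n\ge1$ be an integer nearest to $r$. Then $r\ge n/2$, and

$$
\langle n(u_1-x_2)\rangle\le\langle r\rangle+\langle r(u_1-x_2)\rangle<\frac1{25n^2}.
$$

For fixed $u_1$, the points $x_2$ satisfying this for some $n$ have measure at most $\sum_n2/(25n^2)<1/2$. Hence $v>1/2$. On the other hand, taking $r$ to be a denominator shows that

$$
p_2(u_1;x_1,x_2)=0\quad\text{whenever }u_1-x_2\text{ is rational.}\tag{6}
$$

Assume CH. List the points of $[0,1]$ without repetition as $(\xi_\gamma)_{\gamma<\omega_1}$, and the Borel members of $M_2$ as $(\ell_\beta)_{\beta<\omega_1}$. Put

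$$
S_ng(x,t)=2^{-n}\sum_{j=1}^{2^n}g\big(x,\ t+j2^{-n}\bmod1\big).
$$

For $x=\xi_\gamma$, use Proposition A.3 to choose $h(x)\in[0,1)$ such that

$$
S_n\ell_\beta(x,h(x))\to E_2\ell_\beta(x)\quad\text{for each of the countably many }\beta<\gamma.
$$

Fix a free ultrafilter $\mathcal U$ on the positive integers and a number $\theta\in[0,1]$. Define

$$
T_2g(x)=\begin{cases}\lim_{\mathcal U}S_ng(x,h(x)),&0\le x<\theta,\\E_2g(x),&\text{otherwise,}\end{cases}
$$

the limit being taken in $[0,+\infty]$. This operator is linear and local. For Borel $\ell$, the functions $T_2\ell$ and $E_2\ell$ differ at only countably many points. Every $g\in M_2$ lies between two Borel functions that agree a.e., so monotonicity gives $T_2g=E_2g$ a.e. Thus $T$ is a system of versions.

If $0\le x<\theta$, the decision $u_1=h(x)$ makes every term of every Riemann sum vanish, by (6). Hence $p_1^T(x)=0$ there, while $p^T_1(x)=v$ elsewhere. So $T$ is admissible and $v^T=(1-\theta)v$. $\square$

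COROLLARY 3.2. *If ZFC is consistent, it neither proves nor refutes that, in every problem, all admissible linear local systems give the same value. The same is true of this assertion for the single problem* (4), (5).

*Proof.* Both assertions hold under (W), by Theorem 2.2. Both fail under CH, by Theorem 3.1. Apply Proposition A.2. $\square$

**4. The least value for local monotone systems.** Olsen's value is the greatest one, by Proposition 2.1. The least is described by an analogue of the lower Darboux integral. The construction resembles bracketing in empirical process theory (see [18]).

Let $\mathcal Z$ be the set of Borel members of $M_1,\dots,M_K$. The letter $\mathcal A$ always denotes a countable subset of $\mathcal Z$. For any $g:\Omega_k\to[0,+\infty]$, let

$$
E^{\mathcal A}_kg(x)=\sup\{E_k\ell(x):\ \ell\in\mathcal A\cap M_k,\ \ell_x\le g_x\},\qquad\sup\emptyset=0.
$$

Let $p_k^{\mathcal A}$ and $\bar p_k^{\mathcal A}$ result from using these operators in (1). They increase with $\mathcal A$ and do not exceed $p_k$ and $\bar p_k$. For real $t\ge0$, the inequality $\bar p_k^{\mathcal A}(z;x)\le t$ holds if and only if

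$$
\text{for each }\ell\in\mathcal A\cap M_k:\quad E_k\ell(x)\le t\quad\text{or}\quad\exists\,y,t':\ p_k^{\mathcal A}(z;x,y)\le t'<\ell(x,y).\tag{7}
$$

By induction, all these functions are lower semianalytic.

Call a history an *atom* if it has positive probability, and *diffuse* otherwise. Every extension of a diffuse history is diffuse. Define $p_k^*[\zeta]$ up to a null set, for $k=K,\dots,0$, as follows.

On diffuse histories, $p_k^*[\zeta]$ is the a.e. greatest of the functions $p_k^{\mathcal A}[\zeta]$. One exists, because a countable union of families maximizes $E\arctan p_k^{\mathcal A}[\zeta]$. At an atom $x$, where there is no choice of versions, let

$$
p_k^*[\zeta](x)=\inf_w\big\{f_k(\zeta(x),w;x)+E_{k+1}\big(p^*_{k+1}[\zeta(x),w]\big)(x)\big\}.\tag{8}
$$

The rule in the last term is constant, and that term is omitted if $k=K$. Put $v_*=E\,p_0^*(X_0)$.

For example, if $X_0=x_0$ is constant and $X_1$ has no atoms, then

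$$
v_*=\inf_{u_0}\Big\{f_0(u_0;x_0)+\max_{\mathcal A}E\,p_1^{\mathcal A}(u_0;x_0,X_1)\Big\}.
$$

PROPOSITION 4.1. *Let $T$ be local, monotone, and admissible above $k$.*

(a) *For each $\mathcal A$, $p^T_k(\cdot\,;x)\ge p_k^{\mathcal A}(\cdot\,;x)$ for a.e. $x$.*

(b) *For each rule $\zeta$, $p_k^T[\zeta]\ge p_k^*[\zeta]$ a.e.*

*Proof.* Both statements are trivial for $k=K$. Assume them for $k+1$. Observe that $g_x\le g'_x$ implies $T_{k+1}g(x)\le T_{k+1}g'(x)$, since $g$ and $\min(g,g')$ have the same section at $x$.

Let $H\subset\Omega_{k+1}$ be a Borel set of probability $1$ on which (a) holds. For a.e. $x$,

$$
T_{k+1}(\chi_H\ell)(x)=E_{k+1}\ell(x)\quad\text{for all }\ell\in\mathcal A\cap M_{k+1}.
$$

Fix such an $x$ and any $u$. If $\ell_x\le p^{\mathcal A}_{k+1}(u;x,\cdot)$, then $(\chi_H\ell)_x\le p^T_{k+1}(u;x,\cdot)$, so $E_{k+1}\ell(x)\le\bar p^T_{k+1}(u;x)$. Hence $\bar p^{\mathcal A}_{k+1}(\cdot\,;x)\le\bar p^T_{k+1}(\cdot\,;x)$, which gives (a).

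On diffuse histories, (b) follows from (a). At an atom $x$ one has $T_{k+1}g(x)=E_{k+1}g(x)$ for every $g\in M_{k+1}$, so (b) follows from (8) and the induction hypothesis. $\square$

THEOREM 4.2. *Every admissible local monotone system satisfies $v_*\le v^T\le v$. The upper bound is attained. Under CH the lower bound is attained too, so that all such systems give the same value if and only if $v_*=v$.*

To attain $v_*$, the proof lets $\mathcal A$ depend on the history. Each family satisfies $p_k^{\mathcal A}[\zeta]\le p_k^*[\zeta]$ at almost every diffuse history, but a history might be exceptional for the very family assigned to it. The next lemma controls the exceptional sets through finite subfamilies. It is a topological rendering of a familiar argument with random reals over countable models.

LEMMA 4.3. *Let $\Omega$ be a Borel subset of a Euclidean space, with a finite atomless Borel measure. Let $Z$ be a nonempty subset of a Polish space $C$, and let $Q\subset\Omega\times C^{\mathbb N}$ be analytic. Suppose that for $\sigma\in Z^{\mathbb N}$ the section $Q^\sigma\subset\Omega$ has full measure and depends only on the range $A$ of $\sigma$; denote it by $Q^A$.*

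*Then to each finite sequence $s$ in $Z$ one can attach a countable set $\Gamma(s)\subset Z$ and a null set $\Delta(s)\subset\Omega$ with the following property. If $A\subset Z$ is countable and nonempty, and $\Gamma(s)\subset A$ for every finite sequence $s$ in $A$, then*

$$
\Omega\setminus Q^A\subset\bigcup_{s\text{ in }A}\Delta(s).
$$

*Proof.* The case of the zero measure is trivial. Otherwise, by Proposition A.4(a), assume that $\Omega=R$ with the Lebesgue null sets. Give $\Omega$ the density topology, $Z$ the discrete topology, and $Y=\Omega\times Z^{\mathbb N}$ the product topology. Basic open sets have the form $D\times[s]$, where $[s]$ is the set of sequences extending $s$.

By Proposition A.4(c), (d), $Q\cap Y$ has the Baire property. It therefore agrees with an open set $O$ on an intersection $\bigcap_{n\ge1}G_n$ of dense open sets. Let $O'$ be the interior of $Y\setminus O$, and let $G_0=O\cup O'$, which is also dense and open.

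For each $n\ge0$ and each $s$, choose a maximal disjoint family of nonempty open sets $D$ such that $D\times[s_D]\subset G_n$ for some extension $s_D$ of $s$. The family is countable, since its members have positive measure. Its union is dense, since $G_n$ is dense, and so has full measure. As $n$ varies, collect the entries of the sequences $s_D$ into $\Gamma(s)$ and the complements of these unions into $\Delta(s)$.

Let $A$ be as in the statement, and let $x$ avoid $\Delta(s)$ for all $s$ in $A$. Then

$$
\text{each finite sequence in }A\text{ extends to some }\sigma\text{ with range }A\text{ and }(x,\sigma)\in\bigcap_{n\ge0}G_n.\tag{9}
$$

Indeed, enumerate $A$ with repetitions allowed. At step $n$, append the $n$th element of $A$, and then pass to an extension $s_D$ with $x\in D$ and $D\times[s_D]\subset G_n$.

Suppose that $O'$ contains a nonempty set $D\times[s]$. Close the entries of $s$, together with some element of $Z$, under $\Gamma$ to obtain a countable set $A$. Since $D$ has positive measure, some $x\in D\cap Q^A$ avoids all $\Delta(s')$ with $s'$ in $A$. Extend $s$ as in (9). Then $(x,\sigma)$ lies in $Q\cap\bigcap G_n$, hence in $O$. It also lies in $O'$, which is impossible.

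Thus $O'=\emptyset$ and $\bigcap_{n\ge0}G_n\subset Q$. The conclusion follows from (9). $\square$

*Proof of Theorem 4.2.* The bounds follow from Propositions 2.1 and 4.1, and $(E_k)$ attains the upper one.

Fix $k$, a rule $\zeta$, and a Borel representative of $p_k^*[\zeta]$. Lemma 4.3 will be applied on the diffuse part of $\Omega_k$ to the sets

$$
Q^{\mathcal A}=\{x:\ p_k^{\mathcal A}[\zeta](x)\le p_k^*[\zeta](x)\},
$$

which have full measure there.

To check analyticity, identify each $\ell\in\mathcal Z\cap M_j$ with a code. The code consists of $j$ and of indices, in universal analytic sets (Proposition A.4(b)), for

$$
\{(x,t):E_j\ell(x)\le t\}\quad\text{and}\quad\{(x,y,t):t<\ell(x,y)\}.
$$

In (7) these sets occur without negation, under countable quantifiers and existential real quantifiers. Moreover, $p_j^{\mathcal A}(z;x)\le t$ holds if and only if for every $n$ there are $w,t'$ with $\bar p^{\mathcal A}_{j+1}(z,w;x)\le t'$ and $f_j(z,w;x)+t'\le t+1/n$. By downward induction, $p_j^{\mathcal A}(z;x)\le t$ is expressed by an analytic condition on $(z,x,t)$ and a sequence of codes enumerating $\mathcal A$. The lemma therefore applies.

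Assume CH. With indices $\beta<\omega_1$, list the pairs $(k,\zeta)$, the members $\ell_\beta$ of $\mathcal Z$, and the diffuse histories $\xi_\beta$ of all stages. Let $\Gamma_\beta,\Delta_\beta$ be given by the lemma for the $\beta$th pair.

For $\gamma<\omega_1$, let $\mathcal A_\gamma$ be the smallest set that contains $\ell_\beta$ and is closed under $\Gamma_\beta$ for all $\beta<\gamma$. It is countable. Let $J_\gamma$ consist of the histories having an initial segment, possibly the whole history, in

$$
\bigcup_{\beta<\gamma}\Big(\{\xi_\beta\}\cup\bigcup_{s\text{ in }\mathcal A_\gamma}\Delta_\beta(s)\Big).
$$

The set $J_\gamma$ is null at each stage, and $J_0=\emptyset$. Both families increase with $\gamma$. Because the sequences $s$ are finite, at a limit ordinal each is the union of its predecessors. Every diffuse history $x$ lies in some $J_\gamma$, so there is a largest ordinal $\gamma(x)$ with $x\notin J_{\gamma(x)}$. It has two properties:

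(i) for each $\beta$, $\gamma(x)>\beta$ for a.e. diffuse $x$;

(ii) if $x'$ extends $x$, then $\gamma(x')\le\gamma(x)$.

Define

$$
T_kg(x)=\begin{cases}E_k^{\mathcal A_{\gamma(x)}}g(x),&x\text{ diffuse,}\\E_kg(x),&x\text{ an atom.}\end{cases}
$$

These operators are local and monotone. They make sense for every nonnegative $g$, so (1) can be carried out. Given $g\in M_k$, take Borel functions $\ell\le g\le\ell'$ in $M_k$ that agree a.e. By (i), $E_k\ell\le T_kg\le E_k\ell'$ a.e. Hence $T$ is a system of versions.

By (ii) and downward induction, $p_k^T(\cdot\,;x)\le p_k^{\mathcal A_\delta}(\cdot\,;x)$ whenever $x$ is diffuse and $\delta\ge\gamma(x)$. Let $(k,\zeta)$ be the $\beta$th pair, and let $x\in\Omega_k$ be diffuse with $\gamma(x)>\beta$. Then $\mathcal A_{\gamma(x)}$ is closed under $\Gamma_\beta$, and $x$ avoids $\Delta_\beta(s)$ for every $s$ in $\mathcal A_{\gamma(x)}$. The lemma gives

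$$
p_k^T[\zeta](x)\le p_k^{\mathcal A_{\gamma(x)}}[\zeta](x)\le p_k^*[\zeta](x).\tag{10}
$$

By (i), this holds for a.e. diffuse $x$.

It remains to show that $p_k^T[\zeta]=p_k^*[\zeta]$ a.e. for all $k$ and $\zeta$. If this is known at the stages after $k$, then $T$ is admissible above $k$. Equality on diffuse histories follows from (10) and Proposition 4.1. Equality at atoms follows from (8). Consequently $T$ is admissible and $v^T=v_*$. $\square$

The system in this proof need not be linear. For problem (4), (5), Theorem 3.1 shows under CH that a linear system attains $v_*=0$. The least value over linear local systems for a general problem is not determined here.

**5. Uniqueness without additional axioms.** Olsen's measurability theorem [12, Thm. 3.4] combines convexity, lower-semicontinuity, and a boundedness condition on the constraints. For the present purpose, the first suffices alone, and so do the other two together. The result is proved in ZFC.

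THEOREM 5.1. *Assume one of the following.*

(a) *For $0\le k\le K$, $c_k(\cdot\,;x)$ is convex for a.e. $x$.*

(b) *For $1\le k\le K$, $c_k(\cdot\,;x)$ is l.s.c. for a.e. $x$, and $\{w:A_{kk}w=0,\ w\ge0\}=\{0\}$.*

*Then every local monotone system $T$ is admissible, and $v^T=v$.*

The proof rests on the following lemma. Let $k<K$, and let $L(x)\subset R^{N_k}$, $x\in\Omega_k$, have a Borel graph. For each open ball $B$ with rational center and radius, put

$$
\begin{aligned}
m_B(x,y)&=\inf\{p_{k+1}(u;x,y):u\in B\cap L(x)\},\\
G(u;x)&=\int\sup_{B\ni u}m_B(x,y)\,\mu_{k+1}(dy\mid x).
\end{aligned}
$$

On $L(x)$, the integrand is the l.s.c. hull of the restriction of $p_{k+1}(\cdot\,;x,y)$ to $L(x)$. Both $m_B$ and $G$ are lower semianalytic.

LEMMA 5.2. *Suppose that for each $B$ there is an $\mathcal A$ such that replacing $p_{k+1}$ by $p^{\mathcal A}_{k+1}$ changes $m_B$ only on a null set. Then there is an $\mathcal A$ such that, for a.e. $x$, $\bar p_{k+1}^{\mathcal A}(\cdot\,;x)\ge G(\cdot\,;x)$ on $L(x)$.*

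*Proof.* Take the union of the countably many given families. For each $B$, add a nonnegative Borel function $\ell_B\le m_B$ that equals $m_B$ a.e. and vanishes on the exceptional null set. Call the result $\mathcal A$.

If $u\in B\cap L(x)$, then $(\ell_B)_x\le p^{\mathcal A}_{k+1}(u;x,\cdot)$. Hence, for a.e. $x$, simultaneously for all $B$ and all $u\in B\cap L(x)$,

$$
\bar p^{\mathcal A}_{k+1}(u;x)\ge E_{k+1}\ell_B(x)=E_{k+1}m_B(x).
$$

Let $B$ shrink to $u$ and apply monotone convergence. $\square$

*Proof of Theorem 5.1.* It suffices to prove that

$$
\text{for each }k\text{ and }\zeta\text{ there is an }\mathcal A\text{ with }p_k^{\mathcal A}[\zeta]=p_k[\zeta]\text{ a.e.}\tag{11}
$$

Indeed, if $T$ is admissible above $k$, Propositions 2.1 and 4.1(a) then give $p_k^T[\zeta]=p_k[\zeta]$ a.e. In particular, $p_k^T[\zeta]$ is measurable, and the induction continues to stage $0$.

Assume (b). The functions $p_k(\cdot\,;x)$, $k\ge1$, are l.s.c. for a.e. $x$. Integration preserves this property by Fatou's lemma. Minimization preserves it because the feasible stage $k$ decisions stay bounded when past decisions do.

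Suppose that $p^{\mathcal A}_{k+1}(\cdot\,;x')=p_{k+1}(\cdot\,;x')$ for some $\mathcal A$ and a.e. $x'$, as is true when $k+1=K$. Apply Lemma 5.2 with $L(x)=R^{N_k}$. Here $G(\cdot\,;x)=\bar p_{k+1}(\cdot\,;x)$ for a.e. $x$, so the same equality holds at stage $k$ for a larger family. This proves (11).

Assume (a). Then $p_k(\cdot\,;x)$ is convex for a.e. $x$. The following statement will be proved by downward induction.

> $(C_k)$ If $g:R^{N_k}\times\Omega_k\to[0,+\infty]$ is Borel and $g(\cdot\,;x)$ is convex for a.e. $x$, then for some $\mathcal A$,
> $$\inf_u\,(g+\bar p^{\mathcal A}_{k+1})(u;x)=\inf_u\,(g+\bar p_{k+1})(u;x)\quad\text{a.e.}$$

Taking $g=f_k$ where the past decisions equal $\zeta(x)$, and $g=+\infty$ elsewhere, yields (11).

Statement $(C_K)$ is trivial. Assume $(C_{k+1})$. Applying it to $f_{k+1}$, restricted to past decisions in $B\cap L(x)$, verifies the hypothesis of Lemma 5.2 whenever each $L(x)$ is affine or empty. The rest of the argument lowers a dimension repeatedly, in the manner of facial reduction [3].

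Fix $g$ and a rational $a\ge0$. Let $D$ be a Borel set equal, up to a null set, to $\{x:\inf_u(g+\bar p_{k+1})(u;x)>a\}$. Put

$$
F_{\mathcal A}(x)=\{u:(g+\bar p^{\mathcal A}_{k+1})(u;x)\le a\}.
$$

Suppose that, for a.e. $x\in D$, $F_{\mathcal A}(x)$ lies in an affine set $L(x)$ of dimension at most $d\ge0$, where $L$ has a Borel graph. The empty set has dimension $-1$. Initially one can take $L(x)=R^{N_k}$. After enlarging $\mathcal A$ by Lemma 5.2, for a.e. $x\in D$,

$$
F_{\mathcal A}(x)\subset V(x):=\{u\in L(x):g(u;x)+G(u;x)\le a\},
$$

and $V(x)$ is convex.

Discarding a null set, assume also that $p_{k+1}(\cdot\,;x,y)$ is convex for $\mu_{k+1}(\cdot\mid x)$-almost every $y$. If $V(x)$ were nonempty with affine hull $L(x)$, it would contain a simplex of full dimension in $L(x)$. Since $G$ is finite at the vertices, its integrand would be finite on the simplex for almost every $y$. By [15, Thm. 7.4], the integrand would then equal $p_{k+1}$ at the barycenter $u$. This gives $(g+\bar p_{k+1})(u;x)\le a$, which is false for a.e. $x\in D$.

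Hence $\dim\operatorname{aff}V(x)\le d-1$ for a.e. $x\in D$. The graph of $V$ is analytic. So is, for each $j$, the set of $(x,u^0,\dots,u^j)$ with the $u^i$ affinely independent in $V(x)$. By Proposition A.1, outside a null set one can select an affine basis of $\operatorname{aff}V(x)$ in a Borel way. The step can therefore be repeated with this affine hull in place of $L(x)$.

After $N_k+1$ steps, $F_{\mathcal A}(x)$ is empty for a.e. $x\in D$. Taking the union of the resulting families over all rational $a\ge0$ proves $(C_k)$. $\square$

*Example 5.3.* Locality cannot be omitted from Theorem 5.1. In (4), let $c_2=0$ and add the stage $2$ constraint $u_1=x_1$. Then $v=0$, although $p_2(u_1;\cdot)=+\infty$ a.e. for each fixed $u_1$. Let $\rho$ be a lifting of $L_\infty[0,1]$ [11]; in particular, $\rho$ is a positive linear choice of representatives with $\rho1=1$. Then

$$
T_2g=\sup_n\rho\big(E_2\min(g,n)\big)
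$$

defines an admissible linear system with $v^T=+\infty$.

Under CH, the other hypotheses cannot be omitted either. The linear program in Theorem 2.2 shows this for monotonicity. Theorem 3.1 shows it for the boundedness condition in (b). For lower-semicontinuity, require $u_2=0$ in (4), and let $c_2$ be $0$ if $u_1-x_2$ is rational and $1$ otherwise. Then $v=1$, while the system of Theorem 3.1 with $\theta=1$ gives $v^T=0$.

**Appendix.** The following published results are used above.

PROPOSITION A.1 ([1, §7.7]). *Call a function lower semianalytic if its sublevel sets are analytic. Nonnegative lower semianalytic functions are universally measurable. Their class is closed under sums, countable suprema, Borel substitutions, partial infima, and integration against Borel probability kernels. Partial infima have universally measurable $\varepsilon$-minimizers. An analytic subset of a product has a universally measurable selector over its projection. Given a probability measure, these minimizers and selectors can be made Borel by a change on a null set.*

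PROPOSITION A.2. *If ZFC is consistent, so are ZFC + CH (Gödel) and ZFC +* (W) *(Rosłanowski and Shelah* [16]*).*

PROPOSITION A.3 ([9]). *If $\varphi:[0,1)\to[0,+\infty]$ is Borel, then*

$$
2^{-n}\sum_{j=1}^{2^n}\varphi(t+j2^{-n}\bmod1)\to\int_0^1\varphi\quad\text{for almost every }t.
$$

Jessen treats integrable $\varphi$; the other case follows by truncation.

PROPOSITION A.4 ([10, 14.2, 15.6, 17.41, 25.7, 29.14], [13, Chap. 22]).

(a) *Any two uncountable Borel subsets of Polish spaces are Borel isomorphic. If they carry nonzero atomless $\sigma$-finite Borel measures, the isomorphism can be chosen to preserve null sets in both directions.*

(b) *For each Polish space $Y$ there is an analytic subset of $\mathbb N^{\mathbb N}\times Y$ whose sections include every analytic subset of $Y$.*

(c) *The preimage of an analytic set under a continuous map from any topological space has the Baire property.*

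(d) *The density topology on $R$ refines the usual topology. Its nonempty open sets are measurable and have positive measure, and its dense open sets have full measure.*

**REFERENCES**

[1] D. P. BERTSEKAS AND S. E. SHREVE (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

[2] J.-M. BISMUT (1973). *Intégrales convexes et probabilités*. J. Math. Anal. Appl., 42, pp. 639–673.

[3] J. M. BORWEIN AND H. WOLKOWICZ (1981). *Regularizing the abstract convex program*. J. Math. Anal. Appl., 83, pp. 495–530.

[4] G. B. DANTZIG (1963). *Linear Programming and Extensions*. Princeton University Press, Princeton, N. J.

[5] P. DOMMEL AND A. PICHLER (2021). *Foundations of multistage stochastic programming*. arXiv:2102.07464.

[6] L. E. DUBINS (1975). *Finitely additive conditional probabilities, conglomerability and disintegrations*. Ann. Probab., 3, pp. 89–99.

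[7] E. B. DYNKIN AND I. V. EVSTIGNEEV (1976). *Regular conditional expectations of correspondences*. Theory Probab. Appl., 21, pp. 325–338.

[8] Z. GRANDE AND J. S. LIPIŃSKI (1978). *Un exemple d'une fonction sup-mesurable qui n'est pas mesurable*. Colloq. Math., 39, pp. 77–79.

[9] B. JESSEN (1934). *On the approximation of Lebesgue integrals by Riemann sums*. Ann. of Math., 35, pp. 248–251.

[10] A. S. KECHRIS (1995). *Classical Descriptive Set Theory*. Springer, New York.

[11] J. VON NEUMANN (1931). *Algebraische Repräsentanten der Funktionen "bis auf eine Menge vom Maße Null"*. J. Reine Angew. Math., 165, pp. 109–115.

[12] P. OLSEN (1976). *When is a multistage stochastic programming problem well-defined?* SIAM J. Control Optim., 14, pp. 518–527.

[13] J. C. OXTOBY (1980). *Measure and Category*, 2nd ed. Springer, New York.

[14] T. PENNANEN AND A.-P. PERKKIÖ (2024). *Convex Stochastic Optimization: Dynamic Programming and Duality in Discrete Time*. Springer, Cham.

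[15] R. T. ROCKAFELLAR (1970). *Convex Analysis*. Princeton University Press, Princeton, N. J.

[16] A. ROSŁANOWSKI AND S. SHELAH (2006). *Measured creatures*. Israel J. Math., 151, pp. 61–110.

[17] W. SIERPIŃSKI AND A. ZYGMUND (1923). *Sur une fonction qui est discontinue sur tout ensemble de puissance du continu*. Fund. Math., 4, pp. 316–318.

[18] R. VAN HANDEL (2013). *The universal Glivenko–Cantelli property*. Probab. Theory Related Fields, 155, pp. 911–934.

[19] R. WETS (1972). *Stochastic programs with recourse: A basic theorem for multistage problems*. Z. Wahrscheinlichkeitstheorie und Verw. Gebiete, 21, pp. 201–206.
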